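# A Direct Proof of the Minimum Principle for Control with a Random Stopping Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boukas, Haurie, and Michel obtained a minimum principle for a control system stopped at a random time whose intensity depends on the state and the control. We prove it from the implicit function theorem and one separation argument, without quoting any maximum principle or using any condition at infinity. Their asymptotic assumption is not needed. We assume that the optimal cost is finite and that the optimal control is locally bounded, or satisfies a weaker local integrability condition. The original statement leaves such regularity tacit, and an example shows that it cannot be omitted.

**Key Words.** Random stopping time, minimum principle, infinite horizon, cost-to-go, change of time.

## 1. Introduction

This paper gives a short, self-contained proof of the minimum principle of Boukas, Haurie, and Michel (Ref. 1, Theorem 5.1). The distinctive feature of that principle is that the optimal cost-to-go appears in the Hamiltonian.

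The proof in Ref. 1 adjoins the cumulated intensity to the state and applies the infinite-horizon principle of Halkin (Ref. 2), which rests on that of Pontryagin et al. (Ref. 3). This produces one adjoint variable too many. Identifying it requires the theorem of Michel (Ref. 4) on the limit of the Hamiltonian, an asymptotic hypothesis called Assumption A1, and a second control problem that fixes a sign. The simplified proofs of the finite-horizon principle by Korytowski (Ref. 5), Dmitruk and Osmolovskii (Ref. 6), and Magaril-Il'yaev (Ref. 7) shorten only the first link of this chain. Khlopin (Ref. 8) refines Michel's theorem, for a constant discount rate, by means of Ekeland's principle and the finite-horizon principle.

We adjoin a different variable, namely, a budget that starts at the optimal cost, earns interest, and pays the current expenses. Along the optimal path, the budget equals the cost-to-go. The enlarged system is autonomous, and its adjoint variables are, up to discounting, exactly the multipliers in the theorem. Nothing is left to identify, and one hyperplane supplies the multipliers for the whole half-line. The entire chain above is replaced by two lemmas, whose proofs use no fixed-point theorem, no Lebesgue points, and no limit of truncated problems.

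The individual devices are known. A cost governed by its own differential equation goes back to Herglotz (see Ref. 9), and a continuation value serves as a state variable in contract theory (Ref. 10). Rejoining the optimal path after a change of time is an idea used by Michel (Ref. 4). The separation of a cone of variations comes from Ref. 3. Our variations are a form of the change of time of Dubovitskii and Milyutin; their smoothness for measurable controls is pointed out in Ref. 6, Remark 4. The contribution here is the combination of these devices into a direct proof. Uncertain horizons were also studied by Sorger (Ref. 11). We have not been able to consult that paper, and we claim no priority for the removal of Assumption A1.

## 2. Control Problem with a Random Horizon

The model is that of Ref. 1. The state $x\in\mathbb R^p$ obeys

$$\dot x(t)=f(x(t),u(t)),\qquad x(0)=x^0,\qquad u(t)\in U,\tag{1}$$

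where $U\subset\mathbb R^m$ is arbitrary. The other data are a discount rate $\rho$, an intensity $q(x,u)\ge0$, a running cost $L(x,u)\ge0$, and a terminal cost $\Phi(x)\ge0$. The functions $f,q,L,\Phi$ and their derivatives in $x$ are continuous. A pair $(u,x)$ on $[0,\infty)$ is admissible if $u$ is measurable and $x$ is the only absolutely continuous solution of (1). Absolute continuity is always understood on compact intervals.

The stopping time $T$ has the law

$$P_u[T>t]=\exp\Big[-\int_0^t q(x(s),u(s))\,ds\Big].$$

An admissible pair is optimal if it minimizes

$$g(u)=E_u\Big[\int_0^T\exp(-\rho t)L(x(t),u(t))\,dt+\exp(-\rho T)\Phi(x(T))\Big],\tag{2}$$

with no terminal payment when $T=\infty$.

Call a pair $(u,x)$ solving (1) *regular* if, on each compact interval of its domain, there are $\delta>0$ and an integrable function $k$ such that

$$\big(q+|f'_x|+|L'_x|+|q'_x|\big)(\xi,u(t))\le k(t)\qquad\text{whenever }|\xi-x(t)|\le\delta.\tag{3}$$

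This holds automatically if $u$ is locally bounded, which is the setting of the classical maximum principle. Ref. 1 states no condition of this kind, but Section 6 shows that one is needed. By Gronwall's inequality, a regular pair on $[0,\infty)$ has the required uniqueness property, so it is admissible.

Put

$$r=\rho+q,\qquad c=L+\Phi q,\qquad y(t)=\exp\Big[-\int_0^t r(x(s),u(s))\,ds\Big].$$

For a regular pair, $T$ has density $q(x(t),u(t))P_u[T>t]$ on $[0,\infty)$. Tonelli's theorem therefore gives

$$g(u)=\int_0^\infty y(t)\,c(x(t),u(t))\,dt.\tag{4}$$

## 3. Reformulation with a Budget Variable

In Sections 3–5, $(u^*,x^*)$ is a regular optimal pair with finite cost, and $y^*$ is its discount factor. Its cost-to-go is

$$\mathcal L^*(t)=\frac1{y^*(t)}\int_t^\infty y^*(s)\,c(x^*(s),u^*(s))\,ds.\tag{5}$$

This is Eq. (16) of Ref. 1, read with a minus sign in the last exponent, as Remark 5.2 of that paper requires.

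Introduce a scalar budget $w$, write $X=(x,w)\in\mathbb R^{p+1}$, and consider the system

$$\dot X=F(X,u),\qquad F(X,u)=\big(f(x,u),\ r(x,u)w-c(x,u)\big).\tag{6}$$

Differentiating (5) shows that $X^*=(x^*,\mathcal L^*)$ solves (6) with the control $u^*$. Optimality forbids rejoining this path with a surplus, however long the detour takes.

**Lemma 3.1.** Let $X=(x,w)$ solve (6) on $[0,\sigma]$, with $X(0)=X^*(0)$ and $(u,x)$ regular. If $x(\sigma)=x^*(\tau)$ for some $\tau\ge0$, then $w(\sigma)\le\mathcal L^*(\tau)$.

**Proof.** Extend the pair by $(u,x)(\sigma+s)=(u^*,x^*)(\tau+s)$ for $s>0$. The extension is regular, hence admissible. On $[0,\sigma]$ we have $d(yw)/dt=-yc$, and $w(0)=g(u^*)$. Splitting the integral (4) at $\sigma$ gives

$$g(u)=\big[g(u^*)-y(\sigma)w(\sigma)\big]+y(\sigma)\mathcal L^*(\tau).$$

The claim follows from $g(u)\ge g(u^*)$ and $y(\sigma)>0$. □

## 4. Cone of Variations

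We use the standard theorem on dependence of solutions on their data (Ref. 12, Section 2.5). Suppose that the right-hand side of a differential equation is measurable in time and $C^1$ in the state and a parameter. Suppose also that it and these derivatives are bounded by an integrable function of time, in a uniform neighborhood of a given solution and parameter value on a compact interval. Then nearby initial values and parameters give uniformly nearby solutions on that interval. The final value is a $C^1$ function of these data, and its derivatives are obtained from the linearized equation.

Such bounds hold for (6) near $X^*$, because (3) controls $F'_X$, and $F(X^*,u^*)=\dot X^*$ is locally integrable.

Let $M(t)$ be the fundamental matrix defined by

$$\dot M=F'_X(X^*(t),u^*(t))\,M,\qquad M(0)=I,$$

and let $e=(0,\dots,0,1)$ be the budget direction. Since $F'_Xe=re$, we have

$$M(t)e=e/y^*(t).\tag{7}$$

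For $t\ge0$ and $v\in U$, set

$$A(t,v)=M(t)^{-1}F(X^*(t),v),\qquad B(t)=-\int_0^tA(s,u^*(s))\,ds.$$

These are the first-order effects, carried back to time 0, of two variations. The first interrupts the optimal plan at time $t$ to use $v$ for a moment. The second runs through the plan on $[0,t]$ a little faster. Let $K$ be the set of finite nonnegative combinations of $-e$ and of all the vectors $A(t,v)$ and $B(t)$.

**Lemma 4.1.** The convex cone $K$ is not the whole of $\mathbb R^{p+1}$.

**Proof.** Suppose that it is. Finitely many generators then suffice, since only the coordinate vectors and their negatives need to be represented. Hence there are times $0=t_0\le t_1\le\dots\le t_N=\tau$ and values $v_i\in U$ such that the vectors

$$A(t_i,v_i),\quad B(t_i)-B(t_{i-1})\quad(1\le i\le N),\qquad -e\tag{8}$$

generate $\mathbb R^{p+1}$ as a convex cone. Indeed, we list the times that occur, with repetitions, choose $v_i$ arbitrarily where none is prescribed, and note that each $B(t_i)$ is a sum of the listed differences.

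For small $a,b\in\mathbb R^N$, start from $X^*(0)$ and perform the following two operations for $i=1,\dots,N$ in turn:

1. Solve $\dot X=(1-b_i)F(X,u^*(t))$ over $[t_{i-1},t_i]$.
2. Follow the flow of $F(\cdot,v_i)$ for the time $a_i$.

Let $E(a,b)$ be the final point. After rescaling time, the first operation is a solution of (6) in which this portion of $u^*$ is played at speed $1/(1-b_i)$. It stays close to the corresponding portion of $X^*$, so it inherits (3). Thus, if all $a_i\ge0$, then $E(a,b)$ is the endpoint of a trajectory of the kind considered in Lemma 3.1.

The map $E$ is a composition of $C^1$ maps on a full neighborhood of the origin, and $E(0,0)=X^*(\tau)$. At the origin, $a_i$ displaces the state at $t_i$ at the rate $M(t_i)A(t_i,v_i)$. By variation of constants, $b_i$ displaces it at the rate $M(t_i)[B(t_i)-B(t_{i-1})]$. The later operations multiply both displacements by $M(\tau)M(t_i)^{-1}$. Consequently, the $C^1$ map

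$$\Psi(a,b,\gamma)=M(\tau)^{-1}\big[E(a,b)-X^*(\tau)\big]-\gamma e,\qquad\gamma\in\mathbb R,$$

vanishes at the origin, and its Jacobian matrix $D$ there has the vectors (8) as columns.

Thus $D$ maps the nonnegative orthant onto $\mathbb R^{p+1}$. With $\mathbf 1=(1,\dots,1)$, choose $d'\ge0$ such that $Dd'=-D\mathbf 1$. Then $d=\mathbf 1+d'$ has positive entries and lies in $\ker D$. Since $D$ is onto, the implicit function theorem shows that, near the origin, the zeros of $\Psi$ form a $C^1$ manifold tangent to $\ker D$. This manifold contains a curve $sd+o(s)$. For small $s>0$, we obtain a zero $(a,b,\gamma)$ with all entries positive. By (7),

$$E(a,b)=X^*(\tau)+\big(\gamma/y^*(\tau)\big)e,\qquad\gamma>0,$$

which contradicts Lemma 3.1. □

## 5. Minimum Principle

With $\lambda$ a row vector, the Hamiltonian of Ref. 1 is

$$\mathcal H(u,x,\alpha,\lambda,w)=\alpha\{L(x,u)+(\Phi(x)-w)q(x,u)\}+\lambda f(x,u).$$

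It is tied to the budget system by the identity

$$(\lambda,-\alpha)\,F((x,w),u)=\mathcal H(u,x,\alpha,\lambda,w)-\alpha\rho w.\tag{9}$$

**Theorem 5.1.** Let $(u^*,x^*)$ be an optimal pair for (1)–(2) with finite cost. Assume that it is regular, as is the case when $u^*$ is locally bounded, and define $\mathcal L^*$ by (5). Then there are a constant $\alpha\ge0$ and an absolutely continuous function $\lambda:[0,\infty)\to\mathbb R^p$ with the following properties:

(i) For almost every $t$,

$$\mathcal H(u^*(t),x^*(t),\alpha,\lambda(t),\mathcal L^*(t))=\min_{v\in U}\mathcal H(v,x^*(t),\alpha,\lambda(t),\mathcal L^*(t))=\alpha\rho\mathcal L^*(t).$$

(ii) For almost every $t$,

$$\dot\lambda(t)=-\mathcal H'_x(u^*(t),x^*(t),\alpha,\lambda(t),\mathcal L^*(t))+\big[\rho+q(x^*(t),u^*(t))\big]\lambda(t).$$

(iii) $(\alpha,\lambda(0))\ne0$.

**Proof.** In finite dimension, a convex cone other than the whole space lies in a closed half-space through the origin. By Lemma 4.1, there is therefore a row vector $\pi\ne0$ that is nonnegative on $K$. Put $\alpha=-\pi e\ge0$. By (7), the last entry of $\pi M(t)^{-1}$ is $-\alpha y^*(t)$, so we may define $\lambda$ by

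$$\pi M(t)^{-1}=y^*(t)\,(\lambda(t),-\alpha).\tag{10}$$

Taking $t=0$ gives (iii).

The left-hand side of (10) solves $\dot\psi=-\psi F'_X(X^*,u^*)$. By (9), the first $p$ components of this equation read $d(y^*\lambda)/dt=-y^*\mathcal H'_x$. This is (ii).

Finally, (9) and (10) give, for all $t\ge0$ and $v\in U$,

$$0\le\pi A(t,v)=y^*(t)\big[\mathcal H(v,x^*(t),\alpha,\lambda(t),\mathcal L^*(t))-\alpha\rho\mathcal L^*(t)\big].\tag{11}$$

On the other hand,

$$\int_0^t\pi A(s,u^*(s))\,ds=-\pi B(t)\le0\qquad\text{for every }t.$$

The integrand is nonnegative, so it vanishes almost everywhere. Together with (11), this proves (i). □

**Remark 5.1.** For a measurable control, (i) can only be asserted almost everywhere. Since (11) holds for all $t$, continuity extends (i) to every time at which $u^*$ is continuous from one side.

**Remark 5.2.** Assumption A1 of Ref. 1 asks for a control $\tilde u$ such that $f(x^*,\tilde u)=0$ for large $t$, $q(x^*,\tilde u)$ has a positive limit, and $y^*c(x^*,\tilde u)\to0$. It excludes, for instance, every model in which one state variable is an age increasing at unit rate. Theorem 5.1 has no such restriction. The transversality condition that Assumption A1 serves to establish is now a consequence: the additional adjoint variable of Ref. 1 can be taken to be $\nu=-\alpha y^*\mathcal L^*$, which tends to zero by (5).

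When $\alpha=1$, inequality (11) has a simple economic meaning. Postponing the optimal plan by $dt$ saves the interest $\rho\mathcal L^*dt$. Using $v$ in the meantime costs $\mathcal H\,dt$, once the risk of stopping and the displacement of the state are priced. No such interruption is profitable, and the optimal control breaks even.

## 6. Role of the Regularity Condition

The following example shows that the conclusion can fail for an arbitrary measurable optimal control, even under Assumption A1. Take $p=1$, $U=[0,\infty)$, $x^0=0$, $\rho=1$, and

$$f(x,u)=-ux,\qquad L(x,u)=\exp(u^2x),\qquad q=1,\qquad\Phi=0.$$

Under any control, $x^2$ is nonincreasing, so the only trajectory is $x\equiv0$. Every control has cost $1/2$ and is optimal. Assumption A1 holds with $\tilde u=0$.

For the optimal control $u^*(t)=1/t$, $t>0$, condition (ii) becomes

$$\dot\lambda(t)=-\alpha/t^2+\lambda(t)/t+2\lambda(t).$$

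If $\lambda$ is absolutely continuous on $[0,1]$, the right-hand side must be integrable there. This forces first $\alpha=0$ and then $\lambda(0)=0$, contrary to (iii). Some local regularity must therefore be understood in the statement of Ref. 1 as well.
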